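# Sharp Error Bounds for Tensor Robust Principal Component Analysis from Repeated Multi-Level Quantized Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a low-tubal-rank tensor from $W$ dithered $K$-level quantizations of each entry, after a fraction $p$ of the entries has been corrupted. For $n\times n\times n_3$ tensors of tubal rank $r$, Wang, Hou and Eldar bounded the mean squared error of maximum likelihood (ML) estimation by $O(r\log(nn_3)/(Wn)+p)$. We remove the logarithm and determine the minimax Frobenius error. We then show that the floor $p$ can be confined to an $O(p)$ fraction of the entries, and we find the minimax error on the others. For logistic dither, a uniform quantizer and $p\le1/80$, the minimax mean squared error outside the worst 5% of the entries has order**

$$\frac{r}{Wn}+p^2\left(\frac1{K^2W^2}+\frac1{\ell(W+\ell)}\right),\qquad \ell=\log\left(e+\frac{p^2n}{r}\right).$$

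**When the corrupted positions are random, the same corruption term is attained without discarding any entry. No incoherence is assumed.**

***Index Terms*—Low-tubal-rank tensor, multi-level quantization, sparse corruption, minimax rate.**

## I. Introduction

Robust principal component analysis [2] splits a data matrix into a low-rank part and a sparse part. The tensor singular value decomposition (t-SVD) [3] carries this model over to multi-way data [4]. When such data are stored with few bits, each entry is seen only through a dithered quantizer. Davenport et al. [5] analyzed ML estimation of matrices from one-bit observations, and Gao et al. [6] allowed several levels and sparse corruption.

Wang, Hou and Eldar [1] developed the theory of quantized tensor robust PCA (Q-TRPCA), with $W$ independent dithers per entry. Their main error bound is the sum of a noise term and the corruption rate $p$. The first term exceeds their lower bound by a logarithm. The second has no counterpart in their lower bound, and it does not decrease with the tensor size or with $W$. They also point out that their bound does not reflect the benefit of more quantization levels.

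This paper makes the following contributions.

- In the setting of [1], we prove sharper Frobenius bounds for the same ML estimator, together with matching lower bounds.
- On the same tensor class, we construct an estimator that is far more accurate outside a small set of entries. This is our main result. For logistic dither its error is minimax optimal jointly in the dimensions, the rank, the sparsity, the number of discarded entries, $W$ and $K$. For one-bit data it is optimal for every regular dither.
- For randomly placed corruption with arbitrary values, we obtain the optimal corruption term in the full Frobenius norm. With logistic dither and large tensors, it is $p^2/(KW)^2$ in place of $p$.

Several lines of work are related. Lee and Wang [7] obtained optimal rates for uncorrupted ordinal tensors. For unquantized matrices with bounded entries, a floor of order $p$ appears in [8], [9]. For incoherent Tucker tensors with well-spread outliers, Shen and Xia [10] obtained $p^2$ times the squared noise level, which corresponds to $p^2/W$ here. The order $p^2/W$ is unavoidable when whole batches of $W$ samples are replaced arbitrarily [11].

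We pass this barrier because in Q-TRPCA the corruption precedes the dither. Kotekal and Gao [12] found the resulting logarithmic gain for a scalar Gaussian mean, and [13] treats mean estimation for other noise laws. The resolutions $1/W$ and $1/\sqrt{W\ell}$ are known from the estimation of binomial mixing distributions [14], [15]. The works [11]–[15] involve neither low-rank structure nor a multi-level quantizer.

Our use of unbiased polynomial estimates and moment matching goes back to [16], and the min-max form of our estimator is modeled on regression depth [17]. To use these ideas for tensors we prove a local covering bound for clipped low-rank tensors. It has no logarithm of the ambient dimension, unlike the general bound for polynomial images in [18].

Section II fixes notation and Section III formulates the problem. Section IV gives the estimators and theorems, and Section V concludes. All proofs are in the Appendix.

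## II. Overview of the Tensor Framework

### A. Notations

Tensors have size $n_1\times n_2\times n_3$. Let $n_{(1)}=\max\{n_1,n_2\}$, $n_{(2)}=\min\{n_1,n_2\}$ and $1\le r\le n_{(2)}$. Put

$$N=n_1n_2n_3,\qquad D=rn_{(1)}n_3,$$

so that $D/N=r/n_{(2)}$. Entries carry a single index $i\in[N]$.

The *trimmed norm* $\|\mathcal A\|_{[m]}$ is the Frobenius norm of $\mathcal A$ after its $m$ largest entries in absolute value are deleted. It satisfies $\|\mathcal A+\mathcal B\|_{[2m]}\le\|\mathcal A\|_{[m]}+\|\mathcal B\|_{[m]}$. The map $\operatorname{cl}(x)=\max\{-1,\min\{x,1\}\}$ acts entrywise. Positive constants $c,C$ may change from line to line.

### B. T-product and Tubal Rank

The t-product $\mathcal U*\mathcal V$ is the matrix product in which tubes are multiplied by circular convolution. The tubal rank $\operatorname{rank_t}$ is the largest rank of a frontal slice after a discrete Fourier transform along the third mode. Let

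$$\mathbb L=\{\mathcal L:\operatorname{rank_t}(\mathcal L)\le r,\ \|\mathcal L\|_\infty\le\alpha\}.$$

By the t-SVD [3], each member of $\mathbb L$ equals $\mathcal U*\mathcal V$ for real factors of sizes $n_1\times r\times n_3$ and $r\times n_2\times n_3$.

Call a set *quadratic with $d$ parameters* if it lies in the image of a polynomial map of degree at most two on $\mathbb R^d$. Thus $\mathbb L$ and $\mathbb L-\mathbb L$ are quadratic with $2D$ and $4D$ parameters, respectively.

## III. Quantized Tensor Robust PCA

### A. The Model and the Known Bound

Let $-\infty=\omega_0<\dots<\omega_K=\infty$, and let $Q(x)=l$ for $\omega_{l-1}<x\le\omega_l$. We observe

$$Y_i^t=Q(\widetilde{\mathcal X}_i+\mathcal N_i^t),\qquad \widetilde{\mathcal X}=\widetilde{\mathcal L}+\widetilde{\mathcal C},\qquad i\in[N],\ t\in[W].\tag{1}$$

The dithers $\mathcal N_i^t$ are unobserved and i.i.d., with known distribution function $g$. The unknown pair belongs to

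$$\mathbb K_{r,s}=\{(\mathcal L,\mathcal C):\mathcal L\in\mathbb L,\ \|\mathcal C\|_\infty\le\alpha,\ \|\mathcal C\|_0\le s\}.$$

Put $f_l(x)=g(\omega_l-x)-g(\omega_{l-1}-x)$. Write $P_x$ for the law of $Y_i=(Y_i^1,\dots,Y_i^W)$ when $\widetilde{\mathcal X}_i=x$. As in [1], define

$$\gamma_\alpha=\min_l\inf_{|x|\le2\alpha}(-\log f_l)''(x),\qquad L_\alpha=\max_l\sup_{|x|\le2\alpha}|(\log f_l)'(x)|,\qquad\lambda=\frac{L_\alpha}{\gamma_\alpha}.$$

The ML estimator is

$$(\mathcal L^\#,\mathcal C^\#)\in\arg\min_{\mathbb K_{r,s}}F(\mathcal L+\mathcal C),\qquad F(\mathcal X)=-\sum_{i,t}\log f_{Y_i^t}(\mathcal X_i),\tag{2}$$

and $\mathcal X^\#=\mathcal L^\#+\mathcal C^\#$. Apart from the trivial bound $C\alpha^2N$, Theorem 1 of [1] states the following for strictly log-concave $f_l$. With probability at least $1-1/((n_1+n_2)n_3)$,

$$\|\mathcal X^\#-\widetilde{\mathcal X}\|_F^2+\|\mathcal L^\#-\widetilde{\mathcal L}\|_F^2\le C\left(\frac{\lambda^2D\log((n_1+n_2)n_3)}{W}+\alpha\lambda s\right).\tag{3}$$

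### B. Problem Formulation

We address two questions.

**(P1)** What is the minimax Frobenius error over $\mathbb K_{r,s}$, for all $s$ and $W$?

**(P2)** How many entries must carry the error of order $s$ in (3), and how does the remaining error depend on $W$ and $K$?

For (P2) we work in either of two settings.

**(G)** For some boundary $\omega_{l_0}$, the function $q(x)=1-g(\omega_{l_0}-x)$ has a continuous positive derivative on $[-2\alpha,2\alpha]$. Set $\kappa=1$. Constants may depend on $\alpha$ and $q$.

**(L)** The dither is logistic, $g(x)=1/(1+e^{-x/\sigma})$, and $\omega_l=-\omega+2\omega l/K$ for $0<l<K$. Set $\kappa=K$. Constants may depend on $\alpha,\sigma,\omega$, but not on $K$.

The hypotheses of [1] imply (G), because a nondecreasing, strictly log-concave $f_K$ has positive derivative. Setting (L) is the one used in the synthetic experiments of [1]. It implies (G) with bounds on $q'$ that are uniform in $K$.

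Our rates are expressed through the *resolution*

$$R(z)=\min\{\kappa W,\ \sqrt{W\ell}+\ell\},\qquad\ell=\log(e+z).\tag{4}$$

Note that $\sqrt W\le R(z)\le2\ell\sqrt W$, and that $R(z)^{-2}$ has order $(\kappa W)^{-2}+(\ell(W+\ell))^{-1}$.

## IV. Main Theoretical Results

### A. Optimization Methods

We replace the likelihood score by a statistic whose mean is a steep approximation of a sign function.

**Proposition 1.** *Assume (G) or (L). There is a constant $0<c_0\le1/(5\alpha)$ such that, for each $1\le J\le\kappa W$, some function $\psi_J$ on $[-\alpha,\alpha]\times[K]^W$ has the following properties. Here $\Psi_J(y,x)=\mathbb E_{Y\sim P_x}\psi_J(y,Y)$ and $|x|\le2\alpha$.*

*(a) $\Psi_J(y,y)=0$ and $|\Psi_J(y,x)|\le1$.*

*(b) $\operatorname{sign}(y-x)\Psi_J(y,x)\ge\min\{c_0J|y-x|,\,0.9\}$.*

*(c) For every $Y$, the function $\psi_J(\cdot,Y)$ has supremum norm and total variation at most $V_J$, and Lipschitz constant at most $JV_J$, where $V_J=C\exp(C\min\{J^2/W,J\})$.*

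We extend $\psi_J(\cdot,Y)$ continuously by constants outside $[-\alpha,\alpha]$. Given $z\ge0$, set $R=R(z)$ and $J=\max\{1,c_1R\}$. Since $\min\{R^2/W,R\}\le4\ell$, a small constant $c_1$ ensures

$$V_J^2\le C\sqrt{e+z}.\tag{5}$$

Our estimators have the form

$$\hat{\mathcal L}\in\arg\min_{\mathcal L\in\mathbb L}G(\mathcal L),\qquad G(\mathcal L)=\max_{\mathcal H\in\mathbb L-\mathbb L}\sum_i\varphi(\mathcal H_i,\mathcal L_i,Y_i).\tag{6}$$

Both extrema are attained, by compactness and continuity.

*Arbitrary support.* Let $m\ge4s$ be the number of entries to be discarded. Take $z=s^2/(mD)$ and

$$\beta=\frac{3.2s}m+C_1V_J\sqrt{\frac Dm},\qquad\tau=\frac{\beta}{c_0J},$$

$$\varphi(h,y,Y)=\operatorname{cl}(h/\tau)\,\psi_J(y,Y)-\frac\beta{100}\operatorname{cl}(h/\tau)^2.\tag{7}$$

This choice is used for $m\ge m_0:=\lceil C_2D\rceil$, where $C_1,C_2$ are large constants. For smaller $m$, Appendix B adds one refinement step.

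*Random support of density $p$.* Take $z=p^2N/D$. For $0\le j\le j_1=\lfloor\log_2J\rfloor$, put $J_j=2^{-j}J$ and $\tau_j=0.9/(c_0J_j)$. Define

$$w_0(h)=\tau_0^2\operatorname{cl}(h/\tau_0),\qquad w_j(h)=\operatorname{sign}(h)\big(\min\{h^2,\tau_j^2\}-\min\{h^2,\tau_{j-1}^2\}\big)\quad(j\ge1),$$

$$\Phi(h,y,Y)=w_0(h)\psi_{J_0}(y,Y)+\sum_{j=1}^{j_1}w_j(h)\psi_{J_{j-1}}(y,Y),\qquad\varphi=\Phi-0.28h^2.\tag{8}$$

### B. Theoretical Recovery Guarantees

**Theorem 1.** *Let $(\widetilde{\mathcal L},\widetilde{\mathcal C})\in\mathbb K_{r,s}$ be observed through (1). Each of the following holds with probability at least $1-e^{-3D}$.*

*(i) If $\gamma_\alpha>0$ and $L_\alpha<\infty$, every minimizer of (2) satisfies, with an absolute constant $C$,*

$$\|\mathcal X^\#-\widetilde{\mathcal X}\|_F^2\le C\left(\frac{\lambda^2D}W+s\min\left\{\alpha\lambda,\frac{\lambda^2\log(eN/s)}W\right\}\right),\tag{9}$$

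$$\|\mathcal L^\#-\widetilde{\mathcal L}\|_F^2\le C\left(\frac{\lambda^2D}W+\alpha\lambda s\right).\tag{10}$$

*(ii) Assume (G) or (L), and fix a positive integer $m\ge4s$. The estimator for arbitrary support satisfies*

$$\|\hat{\mathcal L}-\widetilde{\mathcal L}\|_{[m]}^2\le C\left(\frac DW+\frac{s^2}{mR^2}\right),\qquad R=R\!\left(\frac{s^2}{mD}\right).\tag{11}$$

Each discarded entry has error at most $2\alpha$. Hence (11) with $m=4s$ already gives the Frobenius bound $C(D/W+s)$, and it confines the term $s$ to $4s$ entries. Taking $m=\lfloor N/20\rfloor$ gives the rate in the abstract.

**Remark 1.** For $s\ge1$, one estimator can serve all $m\ge8s$. Let $\hat{\mathcal L}_j$ be the estimator for $m_j'=2^{j+2}s\le N$, $j\ge0$, and let $\rho_j^2$ be its bound (11). Choose any $\mathcal L\in\mathbb L$ with $\|\mathcal L-\hat{\mathcal L}_j\|_{[m_j']}\le\rho_j$ for all $j$. Since $N\le D^2$, the true tensor qualifies with probability at least $1-e^{-D}$. On that event $\|\mathcal L-\widetilde{\mathcal L}\|_{[2m_j']}\le2\rho_j$ for all $j$, which gives (11) for every $m\ge8s$.

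The next theorem shows that these rates cannot be improved.

**Theorem 2.** *Consider any estimators $\hat{\mathcal X},\hat{\mathcal L}$ based on (1). Each inequality below holds with probability at least $1/10$ for some pair in $\mathbb K_{r,s}$.*

*(i) If $L_\alpha<\infty$, then, with $c$ depending only on $\alpha$ and $L_\alpha$,*

$$\|\hat{\mathcal X}-\widetilde{\mathcal X}\|_F^2\ge c\left(\frac DW+s\min\left\{1,\frac{\log(eN/s)}W\right\}\right),\qquad\|\hat{\mathcal L}-\widetilde{\mathcal L}\|_F^2\ge c\left(\frac DW+s\right).$$

*Moreover, $\|\hat{\mathcal L}-\widetilde{\mathcal L}\|_{[m]}^2\ge\alpha^2s/8$ if $m\le s/8$.*

*(ii) Assume (L), or (G) with $K=2$. If $\max\{1,4s\}\le m\le N/20$, then, with $R$ as in (11),*

$$\|\hat{\mathcal L}-\widetilde{\mathcal L}\|_{[m]}^2\ge c\left(\frac DW+\frac{s^2}{mR^2}\right).$$

Thus the floor can be escaped only by discarding at least order $s$ entries. Under (L), additional levels reduce the corruption term like $K^{-2}$ until $KW$ reaches $\sqrt{W\ell}+\ell$. They do not change the order of the noise term.

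Discarding is unnecessary in the *random support model*. Here each index belongs to a set $\Omega$ independently with probability $p\in(0,1/4]$. The tensor $\widetilde{\mathcal C}$ vanishes outside $\Omega$ and satisfies $\|\widetilde{\mathcal C}\|_\infty\le\alpha$. Its values may be random and may depend arbitrarily on $\Omega$ and $\widetilde{\mathcal L}$. The dithers are independent of $(\Omega,\widetilde{\mathcal C})$.

**Theorem 3.** *Assume (G) or (L) and the random support model, with $\widetilde{\mathcal L}\in\mathbb L$. With probability at least $1-e^{-3D}$, the estimator given by (6) and (8) satisfies*

$$\|\hat{\mathcal L}-\widetilde{\mathcal L}\|_F^2\le C\left(D+\frac{p^2N}{R^2}\right),\qquad R=R\!\left(\frac{p^2N}{D}\right).$$

**Theorem 4.** *Assume (L), or (G) with $K=2$, and let $R$ be as in Theorem 3. For every estimator there is an instance of the random support model such that, with probability at least $1/10$,*

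$$\|\hat{\mathcal L}-\widetilde{\mathcal L}\|_F^2\ge c\left(\frac DW+\lfloor pD\rfloor+\frac{p^2N}{R^2}\right).$$

The terms $p^2N/R^2$ always agree. The two bounds match in full when this term is at least $D$, when $W$ is bounded, or when $p$ is a constant and $pD\ge1$. In the remaining range a gap is left between $D$ and $D/W+\lfloor pD\rfloor$.

## V. Conclusion and Future Work

We have determined the minimax Frobenius error of Q-TRPCA for a fixed quantizer and dither. For logistic or one-bit observations, we have also determined the minimax trimmed error, including its dependence on $W$ and $K$.

The results are statistical. Like (2), problem (6) is nonconvex and uses the model parameters, and we do not give an efficient algorithm for it. The optimal dependence on $K$ for other dithers remains open, as does the gap noted after Theorem 4.

## Appendix

### A. Proof of Proposition 1

*Step 1: a polynomial sign function.* For odd $\nu\ge1$, the function $\Gamma(x)=\sin(\nu\arcsin(x/4))/x$ is an even polynomial of degree $\nu-1$. Put

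$$S_\nu(x)=\int_0^x\Gamma^2\Big/\int_0^1\Gamma^2.$$

This is an odd increasing polynomial of degree $2\nu-1$ with $S_\nu(1)=1$.

We have $\Gamma\ge\nu/(2\pi)$ on $[0,1/\nu]$ and $|\Gamma(x)|\le\min\{\nu,1/x\}$ on $(0,1]$. So the denominator has order $\nu$, and on $(0,1]$ we get $S_\nu(x)\ge c\min\{\nu x,1\}$ and $1-S_\nu(x)\le C/(\nu x)$. Together these give

$$S_\nu(x)\ge\min\{c\nu x,\,0.95\},\qquad0\le x\le1.\tag{12}$$

Let $x\in[-1,1]$ and let $\zeta$ be complex with $|\zeta|\le1$. The map $\arcsin(\cdot/4)$ is 1-Lipschitz on the disc of radius 2, so $|\Gamma(x+\zeta)|\le e^{\nu|\zeta|}\min\{\nu,1/|x+\zeta|\}$. Since $1+\nu|x|\le(1+\nu|x+\zeta|)e^{\nu|\zeta|}$,

$$|S_\nu'(x+\zeta)|\le C\nu e^{4\nu|\zeta|}(1+\nu|x|)^{-2}.\tag{13}$$

Apply Cauchy's estimate with radius $j/(2\nu)$ for $1\le j\le2\nu$. Higher derivatives vanish, so

$$|S_\nu^{(j+1)}(x)|\le(C\nu)^{j+1}(1+\nu|x|)^{-2}\qquad\text{for all }j\ge0.\tag{14}$$

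*Step 2: the case $J\le W$.* A coefficient bound with the same exponent, and a polynomial prefactor, appears in [15].

Let $\nu$ be the largest odd integer with $2\nu-1\le J$, so that $\nu\ge J/5$. The bits $I_t=\mathbb 1\{Y^t>l_0\}$ have mean $q(x)$. Denote their average by $\bar I$. For $a\in\mathbb R^W$, let $U_j(a)$ be the average of $\prod_{t\in A}a_t$ over all $j$-element sets $A\subset[W]$. Define

$$\psi_J(y,Y)=\sum_j\frac{S_\nu^{(j)}(0)}{j!}\,U_j\big((q(y)-I_t)_t\big).$$

By independence, $\Psi_J(y,x)=S_\nu(q(y)-q(x))$. This gives (a), and (b) follows from (12).

Put $a_t=\bar I-I_t$. For a scalar $b$, the identity $U_j(b+a)=\sum_k\binom jkb^{j-k}U_k(a)$ holds. It yields

$$\psi_J(y,Y)=\sum_k\frac{S_\nu^{(k)}(q(y)-\bar I)}{k!}\,U_k(a).$$

Because $\sum a_t=0$ and $\sum a_t^2\le W/4$, we have $|\prod_t(1+\zeta a_t)|\le e^{W|\zeta|^2/8}$. The coefficient of $\zeta^k$ in this product is $\binom WkU_k(a)$. Cauchy's estimate at $|\zeta|^2=4k/W$, with $\binom Wk\ge(W/k)^k$, gives $|U_k(a)|\le(k/W)^{k/2}$.

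Now use (14) and the fact that $q$ is monotone and Lipschitz. The supremum norm, the total variation and $1/\nu$ times the Lipschitz constant of $\psi_J(\cdot,Y)$ are each at most

$$C\sum_k\frac{(C\nu)^k}{k!}\left(\frac kW\right)^{k/2}\le C\sum_k\frac{(C\nu/\sqrt W)^k}{\sqrt{k!}}\le Ce^{C\nu^2/W}.$$

This proves (c) and completes setting (G).

*Step 3: the case $W<J\le KW$ under (L).* Let $C_0$ be a large constant. For $J\le C_0W$, take $\psi_J=\psi_W$ and adjust the constants. For larger $J$ we use rational approximation with prescribed poles, in the manner of Walsh [19].

Put $k=J/W$ and $n=\lfloor k\rfloor-1\ge k/2$. Keep the $n$ boundaries with indices $j\lfloor K/k\rfloor$, $j\in[n]$, and relabel them $\omega_1,\dots,\omega_n$. Their spacing is at least $\omega/k$. Set

$$u(x)=\tanh\frac x{2\sigma},\qquad b_l=u(\omega_l),\qquad T_l(u)=\frac{u-b_l}{1-b_lu},\qquad B=\prod_{l=1}^nT_l.$$

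Then $T_l(u(x))=2\,\mathbb P(x+\mathcal N>\omega_l)-1$. So $T_l(u(x))$ is the mean of a $\pm1$-valued function of one observation.

Let $H^2$ be the Hardy space of real power series in $u$ with square-summable coefficients, and let $E=\operatorname{span}\{1,T_1,\dots,T_n\}$. Since $|T_l|=1$ on the unit circle, Cauchy's formula gives

$$\langle uf,T_l\rangle=(1-b_l^2)f(b_l),\qquad f\in H^2.$$

Consequently $E^\perp=uBH^2$, and $B\in E$. For $f=a_0+\sum_la_lT_l$, the same formula gives

$$\langle uB/T_l,f\rangle=a_l(1-b_l^2)\prod_{j\ne l}T_j(b_l).$$

Here $|T_j(b_l)|=\tanh(|\omega_l-\omega_j|/(2\sigma))\ge c|l-j|/n$. The product therefore has modulus at least $(c/n)^{n-1}(l-1)!\,(n-l)!\ge e^{-Cn}$. Hence $\sum_{l\ge0}|a_l|\le e^{Cn}\|f\|$. So for $f\in E$, the value $f(u(x))$ has an unbiased estimate from one observation that is linear in $f$ and bounded by $e^{Cn}\|f\|$.

Projection onto $E$ writes any $f\in H^2$ as $f_0+Bf^*$, with $f_0\in E$ and $\|f_0\|,\|f^*\|\le\|f\|$. Iterating $W$ times gives

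$$f=Af+B^Wf^{**},\qquad Af=\sum_{j<W}B^jf_j,\qquad f_j\in E,\quad\|f_j\|,\|f^{**}\|\le\|f\|.$$

Each summand of $Af$ is a product of at most $W$ members of $E$. Using a different observation for each factor, we get an unbiased estimate $\widehat{Af}(Y)$ of $(Af)(u(x))$. It is linear in $f$ and bounded by $e^{CJ}\|f\|$.

On the disc $|u|\le(1+u(2\alpha))/2$ we have $|T_l|\le\theta$ for a constant $\theta<1$. Since $nW\ge J/2$, Cauchy's estimate gives

$$|(f-Af)'(u)|\le C\theta^{J/2}\|f\|,\qquad|u|\le u(2\alpha).\tag{15}$$

Let $f_y(u)=S_\nu((u(y)-u)/2)$, where $\nu$ is the largest odd integer not exceeding $c'J$. By (13), $\|f_y\|$ and $\|\partial_yf_y\|$ are at most $C\nu e^{4\nu}$. Choose $c'$ so small that the right side of (15) is at most $Ce^{-cJ}$ for $f=f_y$. Define

$$\psi_J(y,Y)=0.99\big[\widehat{Af_y}(Y)-(Af_y)(u(y))\big].$$

Since $f_y(u(y))=0$, (15) and (12) show that, for $C_0$ large,

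$$\big|\Psi_J(y,x)/0.99-f_y(u(x))\big|\le Ce^{-cJ}|y-x|\le0.01\,|f_y(u(x))|.$$

With (12), this proves (a) and (b). Finally, $\psi_J$ and $\partial_y\psi_J$ are bounded by $e^{CJ}$, which gives (c). ∎

### B. Proof of Theorem 1

We use three standard facts.

- Any $k\ge d$ polynomials of degree at most two in $d$ variables have at most $(16ek/d)^d$ sign patterns. This is Warren's bound; see [20].
- A class of $[0,1]$-valued functions of pseudo-dimension at most $k$ has $\eta$-covering number at most $(C/\eta)^{Ck}$ in $L^2$ of any probability measure [21, Theorem 2.6.7].
- Let $\mathbb T$ lie in the Euclidean ball of radius $a$ about the origin, with covering numbers $M(\delta)$. For a Rademacher vector $\varepsilon$ and $k\ge1$, the $L^k$ norm of $\sup_{x\in\mathbb T}|\langle\varepsilon,x\rangle|$ is at most $C\int_0^a\sqrt{\log M(\delta)}\,d\delta+Ca\sqrt k$. This is Dudley's inequality [22, Section 8.1].

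The next lemma combines random sampling of coordinates, as in Dudley's proof of the second fact, with a dimension count of the kind used for zero patterns in [23].

**Lemma 1.** *Let $\mathbb V$ be quadratic with $d$ parameters, and let $\mathbb V_m=\{v\in\mathbb V:\|\operatorname{cl}v\|_2^2\le m\}$ for $m>0$.*

*(i) Let each $\phi_i:\mathbb R\to\mathbb R$ have Lipschitz constant and total variation at most 1. For $0<\eta\le1$, the set $\{(\phi_i(v_i))_i:v\in\mathbb V_m\}$ is covered by $(C/\eta)^{Cd}$ balls of radius $C\eta\sqrt m$. Here $C$ is absolute.*

*(ii) For integer $m$, the set $U(v)=\{i:|v_i|>1\}$ takes at most $e^m\binom{2m+d}d$ values as $v$ ranges over $\mathbb V_m$.*

*Proof.* (i) Write $\theta_i=\arctan v_i$ and $\varrho(v,v')^2=\sum_i\sin^2(\theta_i-\theta_i')$. Suppose that $M\ge2$ points of $\mathbb V_m$ have pairwise $\varrho$-distance at least $\eta\sqrt m$.

Let $k_i$ be independent Poisson variables with mean $\rho=8\log M/(\eta^2m)$. Form the unit vectors

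$$\Xi(v)=\bigotimes_i(\cos\theta_i,\sin\theta_i)^{\otimes k_i}.$$

For two distinct points among the $M$,

$$\mathbb E\langle\Xi(v),\Xi(v')\rangle^2=e^{-\rho\varrho(v,v')^2}\le M^{-8}.$$

Let $\Pi$ keep the coordinates of $\Xi$ that contain at most $T=\lceil3\rho m\rceil$ sine factors. Since $\sum_i\sin^2\theta_i\le m$,

$$\mathbb E\|\Xi(v)-\Pi\Xi(v)\|_2^2\le2^{-T}\,\mathbb E\prod_i(1+\sin^2\theta_i)^{k_i}\le2^{-T}e^{\rho m}\le M^{-8}.$$

Each entry of the Gram matrix of the $M$ vectors $\Pi\Xi(v)$ thus differs from that of the identity by at most $2M^{-4}$ in expectation. For some choice of the $k_i$, these differences sum to less than 1. The $M$ vectors are then linearly independent.

Up to the scalar $\prod_i\cos^{k_i}\theta_i$, the coordinates of $\Pi\Xi(v)$ are monomials of degree at most $T$ in $v$. They are therefore polynomials of degree at most $2T$ in the $d$ parameters. Hence

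$$M\le\binom{2T+d}d\le\left(e+\frac{52e\log M}{\eta^2d}\right)^d,$$

which forces $\log M\le Cd\log(2/\eta)$. So $\mathbb V_m$ is covered by $(2/\eta)^{Cd}$ cells of $\varrho$-radius $\eta\sqrt m$, with centers in $\mathbb V_m$.

Fix a cell with center $v^0$, and let $U=U(v^0)$, so that $|U|\le m$. For $i\notin U$,

$$|\sin(\theta_i-\theta_i^0)|=\frac{|v_i-v_i^0|}{\sqrt{(1+v_i^2)(1+(v_i^0)^2)}}\ge\frac{\min\{|v_i-v_i^0|,1\}}4\ge\frac{|\phi_i(v_i)-\phi_i(v_i^0)|}4.$$

Outside $U$, the center therefore approximates the whole cell to within $4\eta\sqrt m$.

On $U$, write $\phi_i$ as a constant plus $\phi_i^+-\phi_i^-$, with $\phi_i^\pm$ continuous, nondecreasing and $[0,1]$-valued. A threshold condition on $\phi_i^\pm(v_i)$ is a threshold condition on $v_i$. By Warren's bound, each of the two classes $\{i\mapsto\phi_i^\pm(v_i)\}$ has pseudo-dimension at most $9d$. On $U$, each is covered by $(C/\eta)^{Cd}$ balls of radius $\eta\sqrt m$. Combining the three covers proves (i).

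(ii) The vectors $x(v)=(\prod_{i\in A}v_i)_{|A|\le m}$ span a space of dimension at most $\binom{2m+d}d$. For $v\in\mathbb V_m$,

$$\|x(v)\|_2^2\le\prod_i(1+v_i^2)\le e^m\prod_{i\in U(v)}v_i^2.$$

So the orthogonal projector onto this space has diagonal entry at least $e^{-m}$ at the index $U(v)$. Its trace equals the dimension, which proves the claim. ∎

**Lemma 2.** *Let $\mathbb V$ be quadratic with $d\ge1$ parameters. Let $\phi_i$ be independent random functions, each drawn from a finite family. Suppose $\phi_i(0)=0$, and that $\phi_i$ has Lipschitz constant and total variation at most $V$. For $\eta,x>0$, with probability at least $1-e^{-x}$,*

$$\Big|\sum_i\big(\phi_i(v_i)-\mathbb E\phi_i(v_i)\big)\Big|\le\eta\|\operatorname{cl}v\|_2^2+\frac{CV^2(d+x)}\eta\qquad\text{for all }v\in\mathbb V.$$

*Here $C$ is absolute.*

*Proof.* Let $Z_m$ be the supremum of the left side over $\mathbb V_m$. On that set, $\sum_i\phi_i(v_i)^2\le V^2m$. Symmetrize, condition on the $\phi_i$, and apply Dudley's inequality with Lemma 1(i). This gives $\|Z_m\|_{L^k}\le CV\sqrt{m(d+k)}$. By Markov's inequality, $Z_m\le CV\sqrt{m(d+k)}$ with probability at least $1-e^{-k}$.

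Use this with $m=2^jm_*$ and $k=x+j+1$ for all $j\ge0$, where $m_*=C'V^2(d+x)/\eta^2$. Since $d+k\le2^{j+1}(d+x)$, a large $C'$ gives $Z_{2^jm_*}\le\eta2^{j-1}m_*$ for all $j$, with probability at least $1-e^{-x}$. For each $v$, take the least $j$ with $v\in\mathbb V_{2^jm_*}$. ∎

*Proof of Theorem 1(i).* Let $\Delta=\mathcal X^\#-\widetilde{\mathcal X}=\Delta_L+\Delta_C$, where the summands are the errors in the two components. Let $\mathcal G=\nabla F(\widetilde{\mathcal X})$. As in [1], optimality and Taylor's formula give

$$\tfrac12W\gamma_\alpha\|\Delta\|_F^2\le|\langle\mathcal G,\Delta\rangle|.\tag{16}$$

Each $\mathcal G_i$ is a sum of $W$ independent centered variables $\xi_{it}$ bounded by $L_\alpha$. Apply Lemma 2 on the index set $[N]\times[W]$, with $v_{it}=\mathcal H_i/(4\alpha)$ and $\phi_{it}=\xi_{it}\operatorname{cl}$. With probability at least $1-e^{-x}$,

$$|\langle\mathcal G,\mathcal H\rangle|\le\tfrac18W\gamma_\alpha\|\mathcal H\|_F^2+CL_\alpha^2(d+x)/\gamma_\alpha\tag{17}$$

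for all $\mathcal H$ with $\|\mathcal H\|_\infty\le4\alpha$ in a given quadratic set with $d$ parameters.

Once an $s$-element set containing the support of $\mathcal C^\#$ is fixed, $\Delta$ lies in a quadratic set with $2D+s$ parameters. Take $x=3D+1+s\log(eN/s)$ and a union bound over these sets. Then (16) and (17) give

$$\|\Delta\|_F^2\le C\lambda^2\big(D+s\log(eN/s)\big)/W.$$

Next apply (17) to $\Delta_L$, with $d=2D$ and $x=3D+1$. We also have

$$|\langle\mathcal G,\Delta_C\rangle|\le2\alpha sWL_\alpha,\qquad\|\Delta_L\|_F^2\le2\|\Delta\|_F^2+8\alpha^2s.$$

Integrating $(-\log f_l)''\ge\gamma_\alpha$ over $[-2\alpha,2\alpha]$ shows that $\alpha\le\lambda/2$. Hence (16) gives $\|\Delta\|_F^2\le C(\lambda^2D/W+\alpha\lambda s)$, and the same bound follows for $\Delta_L$. This proves (9) and (10). ∎

*Proof of Theorem 1(ii).* First let $m\ge m_0$. By (5),

$$V_J^2D/m\le C\sqrt{e+m/D}\cdot D/m.$$

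For any $C_1$, a sufficiently large $C_2$ therefore ensures $\beta\le0.9$.

Apply Lemma 2 to $v=\mathcal H/\tau$, $\mathcal H\in\mathbb L-\mathbb L$, with $\eta=\beta/100$ and $x=3D+2$. Use it for the two families

$$v_i\mapsto\operatorname{cl}(v_i)\psi_J(\widetilde{\mathcal L}_i,Y_i),\qquad v_i\mapsto\operatorname{cl}(v_i)\psi_J(\widetilde{\mathcal L}_i+\tau v_i,Y_i).$$

Their Lipschitz constants and total variations are at most $CV_J$, because $\tau J\le1/c_0$. With probability at least $1-\frac12e^{-3D}$, both sums are uniformly within $\eta\|\operatorname{cl}v\|_2^2+E_0$ of their means. Here $E_0=CV_J^2D/\beta$, with $C$ independent of $C_1$ and $C_2$.

By (a), the first sum has mean at most $s$. The penalty in (7) absorbs the term $\eta\|\operatorname{cl}v\|_2^2$, so $G(\widetilde{\mathcal L})\le s+E_0$.

By (b), an uncorrupted entry contributes at least $\beta\operatorname{cl}(v_i)^2$ to the mean of the second sum. A corrupted entry contributes at least $-1$. Put $\Delta=\hat{\mathcal L}-\widetilde{\mathcal L}$ and $\mu=\|\operatorname{cl}(\Delta/\tau)\|_F^2$. Taking $\mathcal H=\Delta$ in (6) gives

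$$G(\hat{\mathcal L})\ge\beta(\mu-s)-s-2\eta\mu-E_0.$$

Since $G(\hat{\mathcal L})\le G(\widetilde{\mathcal L})$, we get $0.98\beta\mu\le2.9s+2E_0$. By the definition of $\beta$,

$$\mu\le0.93m+Cm/C_1^2\le m$$

for large $C_1$. At most $m$ entries of $\Delta$ therefore exceed $\tau$ in absolute value. The squares of the others sum to at most

$$\tau^2m\le C\,\frac{s^2/m+V_J^2D}{J^2}\le C\,\frac{D+s^2/m}{R^2}.$$

As $R^2\ge W$, this is (11).

Now let $4s\le m<m_0$. Compute the estimator $\mathcal L^0$ and the threshold $\tau$ for $m_0$. The argument above gives $\|\operatorname{cl}((\mathcal L^0-\widetilde{\mathcal L})/\tau)\|_F^2\le m_0$ and $\tau^2m_0\le CD/W$.

Let $\mathbb U$ be the family of sets $U(\mathcal H/\tau)$ with $\mathcal H\in\mathbb L-\mathbb L$ and $\|\operatorname{cl}(\mathcal H/\tau)\|_F^2\le4m_0$. By Lemma 1(ii), $|\mathbb U|\le e^{CD}$. Each member has at most $4m_0$ elements.

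Let $\bar I_i$ be the average of the bits $\mathbb 1\{Y_i^t>l_0\}$. It is sub-Gaussian with variance proxy $1/(4W)$, so $\mathbb E\exp(W(\bar I_i-q(\widetilde{\mathcal X}_i))^2)\le\sqrt2$. For a large constant $C_3$, a union bound gives, with probability at least $1-\frac12e^{-3D}$,

$$\sum_{i\in U}(\bar I_i-q(\widetilde{\mathcal X}_i))^2\le C_3D/W\qquad\text{for all }U\in\mathbb U.$$

The refinement returns any $\hat{\mathcal L}\in\mathbb L$ for which some set $\hat\Omega$ of at most $s$ entries satisfies

$$\|\operatorname{cl}((\hat{\mathcal L}-\mathcal L^0)/\tau)\|_F^2\le m_0,\qquad\max_{U\in\mathbb U}\sum_{i\in U\setminus\hat\Omega}(\bar I_i-q(\hat{\mathcal L}_i))^2\le C_3D/W.$$

It returns zero if there is none. On the two events above, the true tensor qualifies.

Put $\Delta=\hat{\mathcal L}-\widetilde{\mathcal L}$ and $U=U(\Delta/\tau)$. Since $|\operatorname{cl}|$ is subadditive, $\|\operatorname{cl}(\Delta/\tau)\|_F^2\le4m_0$, and so $U\in\mathbb U$. Outside $U$, the squared error is at most $4m_0\tau^2$. On $U\setminus(\hat\Omega\cup\operatorname{supp}\widetilde{\mathcal C})$ it is at most $CD/W$, because $q'\ge c$. Thus $\|\Delta\|_{[2s]}^2\le CD/W$, which implies (11). ∎

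### C. Proof of Theorem 2

If $|f_l(x)/f_l(0)-1|\le C|x|$ for all $l$, then $\sum_lf_l(x)=1$ gives

$$\sum_Y\frac{|P_x(Y)|^2}{P_0(Y)}=\Big(1+\sum_l\frac{|f_l(x)-f_l(0)|^2}{f_l(0)}\Big)^W\le e^{CW|x|^2}.\tag{18}$$

The hypothesis holds for small real $x$ when $L_\alpha<\infty$, and also under (G) with $K=2$. For logistic dither with $\sigma=1$, it holds for all complex $|x|\le1/2$ and arbitrary boundaries. Indeed, uniformly in real $v$,

$$g'(v-x)/g'(v)=\big(\cosh(x/2)-\tanh(v/2)\sinh(x/2)\big)^{-2}=1+O(|x|).$$

**Lemma 3.** *Suppose $k\ge2$ laws each have $\chi^2$-divergence at most $k/100$ from a common law $P$. If one of them is chosen uniformly, every rule misidentifies it with probability at least $0.4$.*

*Proof.* Let $A_j$ be the decision regions. The $j$th law gives $A_j$ mass at most $P(A_j)+\sqrt{kP(A_j)/100}$. By Cauchy–Schwarz, the average of these bounds is at most $1/k+1/10$. ∎

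We also need the rational Bernstein inequality [24]. Let $f$ be a polynomial of degree at most $n$ divided by $\prod_{j\le n}(x-a_j)$, with real $|a_j|>1$. Then, for $|x|<1$,

$$|f'(x)|\le\frac{1}{\sqrt{1-x^2}}\sum_j\frac{\sqrt{a_j^2-1}}{|a_j-x|}\ \sup_{[-1,1]}|f|.$$

In particular,

$$|f'(x)|\le3n\sup_{[-1,1]}|f|\qquad\text{for }|x|\le1/2.\tag{19}$$

By taking limits, (19) also allows poles at infinity.

**Lemma 4.** *Assume (L), or (G) with $K=2$. Let $0<\epsilon\le1/2$ and $z\ge0$. There are $\delta\in[c\epsilon/R(z),\alpha/2]$ and probability measures $\pi_0,\pi_1$ on $[-\alpha/2,\alpha/2]$ such that*

$$M_0=(1-\epsilon)P_0+\epsilon\int P_x\,d\pi_0,\qquad M_1=(1-\epsilon)P_\delta+\epsilon\int P_x\,d\pi_1$$

*satisfy $\chi^2(M_1\|M_0)\le\epsilon^2/(e+z)$.*

*Proof.* For $K=2$, the map $x\mapsto\operatorname{logit}q(x)-\operatorname{logit}q(0)$ is bi-Lipschitz near zero and makes the model logistic. It therefore suffices to treat logistic dither with $\sigma=1$ and arbitrary boundaries, on a fixed small interval $[-a,a]$ with $a\le1/4$.

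We use the following duality. Let a space of continuous functions on a compact interval contain the constants, and suppose $|f(\delta)-f(0)|\le\epsilon\|f\|_\infty$ on this space. By Hahn–Banach, the functional $(1-\epsilon)(f(\delta)-f(0))$ is represented by a signed measure of total mass zero and norm at most $\epsilon$. Such a measure equals $\epsilon(\pi_0-\pi_1)$ for probability measures $\pi_0,\pi_1$. Thus, on the whole space,

$$(1-\epsilon)f(0)+\epsilon\int f\,d\pi_0=(1-\epsilon)f(\delta)+\epsilon\int f\,d\pi_1.\tag{20}$$

*First construction.* Take the span of the functions $x\mapsto P_x(Y)$. In the variable $u=\tanh(x/2)$, each member is a polynomial of degree at most $(K-1)W$ divided by $\prod_{0<l<K}(1-u\tanh(\omega_l/2))^W$. Rescale (19) to $|u|\le\tanh(a/2)$. The duality then applies when

$$\tanh(\delta/2)=\epsilon\tanh(a/2)/(3KW).$$

This gives $M_0=M_1$ with $\delta\ge c\epsilon/(KW)$.

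*Second construction.* Let $n=\lceil\ell\rceil+3$ and $b=c_2\min\{1,\sqrt{n/W}\}$, with a small constant $c_2\le a$. Take the polynomials of degree at most $n$ on $[-b,b]$. By (19), the duality applies with

$$\delta=\frac{\epsilon b}{3n}\ge\frac{c\epsilon}{\sqrt{W\ell}+\ell}.$$

By (18), the analytic vector function $x\mapsto(P_x(Y)/\sqrt{P_0(Y)})_Y$ has norm at most $e^{n/10}$ on the disc $|x|\le2b$. For $|x|\le b$, its Taylor remainder after degree $n$ thus has norm at most

$$e^{n/10}2^{-n}|x|/b\le e^{-n/2}|x|/b.$$

The Taylor polynomial cancels by (20). Hence $\|(M_1-M_0)/\sqrt{P_0}\|_2\le3\epsilon e^{-n/2}$. Since $M_0\ge P_0/2$,

$$\chi^2(M_1\|M_0)\le18\epsilon^2e^{-n}\le\epsilon^2e^{-\ell}.$$

Choose the construction with the larger $\delta$. ∎

*Proof of Theorem 2.* It suffices to prove each term of each bound separately. By symmetry, assume $n_1\ge n_2$.

We use the replication device of [5], [1]. Fix an integer $1\le h\le n_2/r$. Fill $r$ lateral slices with $D$ independent values, each uniform on $\{0,\delta\}$. Place $h$ copies of this block side by side and pad with zeros. Every Fourier slice has rank at most $r$, so this defines $\widetilde{\mathcal L}\in\mathbb L$.

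To form $\widetilde{\mathcal X}$, replace each of the $Dh$ entries independently with probability $\epsilon$. Draw the replacement from $\pi_0$ if the entry is $0$, and from $\pi_1$ if it is $\delta$. Then $\|\widetilde{\mathcal C}\|_\infty\le\alpha$.

Each of the $D$ values affects the data only through $h$ independent samples from $M_0$ or $M_1$. Suppose that

$$h\,\chi^2(M_1\|M_0)\le1/100.\tag{21}$$

The divergence between the $h$-fold products is then at most $e^{0.01}-1\le0.02$. By Lemma 3, each of the $Dh$ entries has error at least $\delta/2$ with probability at least $0.4$. A $[0,1]$-valued variable with mean at least $0.4$ is at least $1/5$ with probability at least $1/4$. Therefore

$$\mathbb P\big(\text{at least }Dh/5\text{ entries have }|\hat{\mathcal L}_i-\widetilde{\mathcal L}_i|\ge\delta/2\big)\ge1/4.\tag{22}$$

*Part (ii).* Take $h=\lceil10m/D\rceil$. This is admissible, since $\lfloor n_2/r\rfloor\ge N/(2D)\ge10m/D$. On the event in (22),

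$$\|\hat{\mathcal L}-\widetilde{\mathcal L}\|_{[m]}^2\ge Dh\delta^2/40.$$

With $\epsilon=0$ and $\delta=c/\sqrt{Wh}$, (18) gives (21). This yields the term $cD/W$. It also covers the second term when $s^2/m\le D$, because $R^2\ge W$.

Otherwise $D\le m$, and so $Dh\le11m$. Apply Lemma 4 with $\epsilon=s/(10Dh)$ and $z=s^2/(mD)$. Then $h\epsilon^2\le z/1000$, so (21) holds. Also $Dh\delta^2\ge cs^2/(mR^2)$.

By Markov's inequality, more than $s$ entries are replaced with probability at most $1/10$. With probability at least $1/4-1/10$, the random pair therefore lies in $\mathbb K_{r,s}$ and has the claimed error. Some fixed pair in $\mathbb K_{r,s}$ must then have this error with probability at least $1/10$.

*Part (i).* The terms $D/W$ follow from (22) with $h=1$, $\epsilon=0$ and $\delta=c/\sqrt W$, where $\widetilde{\mathcal X}=\widetilde{\mathcal L}$. For the other terms, assume $s\ge1$.

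For the sparse term of $\widetilde{\mathcal X}$, take $\widetilde{\mathcal L}=0$ and $s$ disjoint groups of $\lfloor N/s\rfloor$ entries. In each group, independently place one entry $\pm a$ with uniform sign and position. There are $k=2\lfloor N/s\rfloor$ choices per group.

Take $a^2=c\min\{1,(\log k)/W\}$. By (18), each choice has divergence at most $k^{Cc}-1\le k/100$ from the all-zero group. By Lemma 3, nearest-neighbor decoding fails in at least $s/5$ groups with probability at least $1/4$. Each failure costs squared error at least $a^2/2$, and $\log k$ has order $\log(eN/s)$. This proves the first inequality.

For the remaining claims we use non-identifiability, as in [8]. Choose a product of three index sets containing between $s/2$ and $s$ entries. Its indicator $\mathcal B$ has tubal rank one. The two pairs $\pm(\alpha\mathcal B,-\alpha\mathcal B)$ give the same law of the observations. For one of them, with probability at least $1/2$, at least $s/4$ entries have error at least $\alpha$. Both claims follow. ∎

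### D. Proof of Theorem 3

Since $c_0\le1/(5\alpha)$, we have $\tau_{j_1}\ge2\alpha$. For $|h|\le2\alpha$, telescoping gives

$$a(h):=\sum_j|w_j(h)|=\max\{\tau_0|h|,h^2\}.$$

Let $Y\sim P_x$. Proposition 1 gives three properties of the mean of $\Phi(h,y,Y)$:

- its absolute value is at most $a(h)$;
- it is zero when $y=x$;
- it is at least $0.9h^2$ when $y=x+h\in[-\alpha,\alpha]$.

For the last property, the term with $w_0$ contributes at least $0.9\min\{h^2,\tau_0^2\}$. For $j\ge1$, the weight $w_j(h)$ vanishes unless $|h|>\tau_{j-1}$, and then its term contributes at least $0.9|w_j(h)|$.

Each $w_j$ is bounded by $\tau_j^2$ and is $2\tau_j$-Lipschitz. Also $V_{J_j}\le C$ when $J_j\le\sqrt W$. Hence $\Phi$ is Lipschitz in $(h,y)$ with constant at most

$$C\sum_jV_{J_j}/J_j\le C(1+V_J/\sqrt W)=:\Lambda.$$

By (5) and $R\le2\ell\sqrt W$, we have $V_J^2/W\le C(e+z)/R^2$. Therefore

$$E_1:=C(\Lambda^2D+p^2\tau_0^2N)\le C(D+p^2N/R^2).$$

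Apply Lemma 2 with $v=\mathcal H/(2\alpha)$ and $x=3D+2$ to the three families

$$h\mapsto\mathbb 1\{i\in\Omega\}a(h),\qquad h\mapsto\Phi(h,\widetilde{\mathcal L}_i,Y_i),\qquad h\mapsto\Phi(h,\widetilde{\mathcal L}_i+h,Y_i).$$

Each function is extended by constants outside $|h|\le2\alpha$. For the last two families, condition on $(\Omega,\widetilde{\mathcal C})$. With probability at least $1-e^{-3D}$, all three sums are within $0.01\|\mathcal H\|_F^2+E_1$ of their respective means, for every $\mathcal H\in\mathbb L-\mathbb L$.

The first mean is at most

$$p\|\mathcal H\|_F^2+p\tau_0\sqrt N\|\mathcal H\|_F\le0.26\|\mathcal H\|_F^2+E_1.$$

Consequently,

$$\sum_{i\in\Omega}a(\mathcal H_i)\le0.27\|\mathcal H\|_F^2+2E_1.\tag{23}$$

The second mean is at most the left side of (23), so $G(\widetilde{\mathcal L})\le3E_1$.

Since $h^2\le a(h)$, the third mean is at least $0.9\|\mathcal H\|_F^2-1.9\sum_{i\in\Omega}a(\mathcal H_i)$. Taking $\mathcal H=\Delta=\hat{\mathcal L}-\widetilde{\mathcal L}$ and using (23) gives

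$$G(\hat{\mathcal L})\ge(0.9-0.513-0.01-0.28)\|\Delta\|_F^2-5E_1.$$

As $G(\hat{\mathcal L})\le G(\widetilde{\mathcal L})$, we conclude that $0.097\|\Delta\|_F^2\le8E_1$. ∎

### E. Proof of Theorem 4

The term $D/W$ was obtained in Appendix C without any corruption.

For the last term, use the replicated prior with $h=\lfloor n_2/r\rfloor$, so that $N/2\le Dh\le N$. Apply Lemma 4 with $\epsilon=p/10$ and $z=p^2N/D$. This is an instance of the random support model: each of the $Dh$ entries that lies in $\Omega$ is replaced with probability $1/10$. Since $h\epsilon^2\le z/100$, (21) holds. By (22), the squared error is at least $cNp^2/R^2$ with probability at least $1/4$.

For the middle term, fill $r$ lateral slices of $\widetilde{\mathcal L}$ with independent uniform values $\pm\alpha$, and put zeros elsewhere. Set $\widetilde{\mathcal C}=-\widetilde{\mathcal L}$ on $\Omega$. A binomial median is at least the integer part of the mean, so with probability at least $1/2$ at least $\lfloor pD\rfloor$ of these values are erased.

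Given $\Omega$ and the data, the erased signs remain independent and uniform. With conditional probability at least $1/2$, at least half of them are estimated with error at least $\alpha$. The squared error is thus at least $\alpha^2\lfloor pD\rfloor/2$ with probability at least $1/4$.

In each case, averaging yields a fixed $\widetilde{\mathcal L}$ with the stated property. ∎
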